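# The price of random integration in high-dimensional heteroscedastic linear hypothesis testing

Claude

*Autonomous unpublished manuscript*

**Abstract** Random integration tests are recommended for high-dimensional signals that are weakly dense and nearly of one sign. We ask how many more observations such a test needs than the best possible test when its weight is chosen optimally. Against a cone of weakly dense signals it needs only a constant factor more, for all covariance matrices, and the best weight has independent components. Against all signals of one sign, the worst-case factor has exact order $p^{1/4}/\sqrt{\log p}$, and no convex cone of alternatives is worse. This follows from a dimension-free minimax lower bound for arbitrary convex cones, governed by the ratio of the largest eigenvalue of the null chi-square mixture to its Welch–Satterthwaite scale. For signals of one sign the bound has the sharp constant. For these signals, requiring independent components raises the factor to order $p$, and using one random direction for several contrasts makes it unbounded under heteroscedasticity.

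## 1 Introduction

In gene expression studies and many other applications, the number $p$ of variables exceeds the sample size. Classical tests of means are then unavailable, and a common replacement is a weighted sum of squares of the sample means. The weight expresses what is known about the signal. This paper studies how well a weight can express knowledge of its signs.

Let $y_{i1},\dots,y_{in_i}$, $i\in\{1,\dots,k\}$, be independent $p$-dimensional samples with means $\mu_i$ and covariance matrices $\Sigma_i$. The heteroscedastic general linear hypothesis testing (GLHT) problem is
$$H_0:\ \tilde GM=0\qquad\text{vs.}\qquad H_1:\ \tilde GM\ne0,\tag{1.1}$$
where $M=(\mu_1,\dots,\mu_k)^T$ and $\tilde G$ is a known $q\times k$ matrix of rank $q$.

Bai and Saranadasa (1996) and Chen and Qin (2010) developed unweighted tests for two samples. Zhou et al. (2017) and Zhang et al. (2022) treated (1.1). Jiang et al. (2024) introduced weights by integrating squared projections over a random direction. Li et al. (2024) applied this method to one contrast, and Cao et al. (2024) applied it to (1.1) with a Welch–Satterthwaite calibration. Cao et al. found high power against weakly dense signals of nearly the same sign. They left the choice of weight, including weights with dependent components, for future work. Wang (2026) compared directions for weights with a fixed spectrum, and gave power benchmarks for sparse alternatives in a diagonal model.

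Sign information defines a convex cone of alternatives, a setting that goes back to Kudô (1963). In white noise, Wei et al. (2019) determined the testing radius of the likelihood ratio test on a cone. They also gave a general minimax lower bound, which is not sharp for the orthant or the monotone cone. Abdalla et al. (2026) bounded the minimax radius of any set of directions from below by a variational quantity, and Zheng and Wang (2027) proved a matching upper bound. Quadratic procedures are known to be suboptimal on some parameter sets that are not quadratically convex, such as $\ell_1$-balls (Ingster and Suslina, 2003; Cai and Low, 2005). To our knowledge, the largest possible loss of the best quadratic test on a convex cone has not been determined, even in white noise.

We determine its order for arbitrary covariance matrices. The main step turns the optimal weight into a compound Poisson prior on the cone. Under Gaussian noise, this prior is almost indistinguishable from the point mass at its mean.

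Section 2 defines the tests and states the results. Section 3 works out examples, including a simulation setting of Cao et al. (2024). Section 4 contains closing remarks, and the proofs are in the Appendix.

## 2 Test procedure and main results

### 2.1 Test procedure

Let $g_1,\dots,g_k$ be the columns of $\tilde G$, and let $\mu$ and $\hat\mu$ be the stacked population and sample means. Put $m=qp$ and
$$\theta=(\tilde G\otimes I_p)\mu,\qquad X=(\tilde G\otimes I_p)\hat\mu,\qquad V=\operatorname{Cov}(X)=\sum_{i=1}^k n_i^{-1}g_ig_i^T\otimes\Sigma_i .$$
A distribution $w$ on $\mathbb R^m$ with second moment matrix $W$ gives the random integration statistic
$$T(W)=\int(\delta^TX)^2\,w(d\delta)=X^TWX.\tag{2.1}$$
Every positive semidefinite $W$ arises in this way, and we call it a weight. The statistic of Cao et al. (2024) has
$$W=S^{-1}\otimes W_p,\qquad S=\sum_{i=1}^k n_i^{-1}g_ig_i^T,\qquad W_p=B+aa^T,\tag{2.2}$$
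with $B$ diagonal. The Kronecker form comes from using one direction for all contrasts. The form of $W_p$ comes from the independence of the components of that direction.

We write $\mathbf 1$ for a vector of ones, $J=\mathbf 1\mathbf 1^T$, $\|\cdot\|_F$ for the Frobenius norm and $Z$ for a standard normal vector. We use the following conditions.

- **(C1)** The samples are normal, and each $\Sigma_i$ is positive definite.
- **(C2)** Under $H_1$, $\theta\in K\cup(-K)$, where $K\ne\{0\}$ is a closed convex cone in $\mathbb R^m$.
- **(C3)** $\theta^T\theta'\ge0$ for all $\theta,\theta'\in K$.

Conditions C1 and C2 are assumed throughout. Condition C3 is needed only for a sharp constant. The two main cones are
$$K_+=[0,\infty)^m,\qquad K_s=\{\theta:\mathbf 1^T\theta\ge\sqrt s\,\|\theta\|\},\quad 1\le s<m.$$
The first consists of signals of one sign and satisfies C3. The second describes weakly dense signals of nearly one sign. It contains every vector whose nonzero entries are equal, positive and at least $s$ in number, and it permits some negative entries.

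Fix a level $\alpha$ and a power $\pi$ with $0<\alpha<\pi<1$. The letters $c$ and $C$ denote positive constants depending only on $(\alpha,\pi)$. With $z_\alpha$ the upper $\alpha$-quantile of $N(0,1)$, put
$$\Psi(t)=\Pr(|Z_1+t|>z_{\alpha/2}),$$
and define $\tau>0$ by $\Psi(\tau)=\pi$.

A level-$\alpha$ test *detects at $r$* if its power is at least $\pi$ whenever $\theta\in K\cup(-K)$ and $\|\theta\|^2\ge r$. We compare three squared radii.

- $r_*$ is the infimum of such $r$ over all tests, including tests that know the $\Sigma_i$.
- $r(W)$ is the infimum over tests that reject when $T(W)>\hat c$. Here $\hat c$ is a constant or any function of the residuals $y_{ij}-\bar y_i$.
- $r_{\rm RI}=\inf_W r(W)$.

Multiplying all $n_i$ by a common factor divides $V$ by that factor. Hence $r_{\rm RI}/r_*$ is, up to constants, a ratio of required sample sizes.

Under $H_0$, $T(W)$ is a chi-square mixture whose coefficients are the eigenvalues of $\Omega(W)=V^{1/2}WV^{1/2}$. The local power formulas of Cao et al. (2024) depend on the signal through $\theta^TW\theta/\|\Omega(W)\|_F$. We therefore define
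$$\gamma(W)=\frac{\|\Omega(W)\|_F}{\min\{\theta^TW\theta:\theta\in K,\ \|\theta\|=1\}},\qquad \gamma=\inf_W\gamma(W),$$
with $\gamma(W)=\infty$ when the denominator vanishes. Let $\tilde K=V^{-1/2}K$, and let $\mathcal C$ be the set of finite sums of matrices $xx^T$ with $x\in\tilde K$. For nonzero $A\in\mathcal C$, put $\nu(A)=\operatorname{tr}(VA)/\|A\|_F$.

**Theorem 1.**

(1) *For every weight, $c\gamma(W)\le r(W)\le C\gamma(W)$. Hence $c\gamma\le r_{\rm RI}\le C\gamma$.*

(2) *Let $\Omega_*$ be the Frobenius projection of $V$ onto $\mathcal C$. Then $W_*=V^{-1/2}\Omega_*V^{-1/2}$ minimizes $\gamma(W)$, uniquely up to scale, and*
$$\gamma=\|\Omega_*\|_F=\nu(\Omega_*)=\max_{0\ne A\in\mathcal C}\nu(A).\tag{2.3}$$

**Remark 2.1.** Theorem 1 is preparatory. Its duality argument is familiar from minimax matched filtering (Verdú and Poor, 1984) and from the extremal problems of Ingster and Suslina (2003).

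### 2.2 Main results

For weakly dense signals, the form of weight proposed by Jiang et al. (2024) cannot be improved by dependent components. No other test improves its rate.

**Theorem 2.** *Let $K=K_s$. For every $V$ there are $\beta_0\ge0$ and $a\in\mathbb R^m$ such that $W_*=\beta_0^2I_m+aa^T$. If $\beta_0>0$, then $a$ is a multiple of $\mathbf 1$. Moreover,*
$$r_*\le r(W_*)\le Cr_*.$$

For other cones the answer involves the null distribution. The Welch–Satterthwaite approximation replaces a chi-square mixture with matrix $A$ by $\beta\chi^2_d$, where $\beta=\operatorname{tr}(A^2)/\operatorname{tr}(A)$. Define
$$\kappa(A)=\frac{\lambda_{\max}(A)}{\beta}=\frac{\lambda_{\max}(A)\operatorname{tr}(A)}{\operatorname{tr}(A^2)},\qquad\kappa_*=\kappa(\Omega_*).$$
Then
$$1\le\kappa(A)\le(1+\sqrt m)/2.\tag{2.4}$$
For the upper bound, note that $\kappa(A)$ is the Rayleigh quotient of $(e_1\mathbf 1^T+\mathbf 1e_1^T)/2$ at the vector of decreasingly ordered eigenvalues of $A$.

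**Theorem 3.** *Let $0\ne A\in\mathcal C$ and $\kappa\ge\kappa(A)$.*

(1) *For every $K$ and $V$,*
$$r_*\ge c\,\nu(A)\sqrt{\frac{\log(e\kappa)}{\kappa}}.\tag{2.5}$$
*Consequently,*
$$\frac{r_{\rm RI}}{r_*}\le C\sqrt{\frac{\kappa_*}{\log(e\kappa_*)}}\qquad\text{and}\qquad\frac{r_{\rm RI}}{r_*}\le\frac{Cm^{1/4}}{\sqrt{\log(em)}}.\tag{2.6}$$

(2) *Under Condition C3, for every $\varepsilon\in(0,1)$ there is $\kappa_0=\kappa_0(\varepsilon,\alpha,\pi)$ such that, if $\kappa\ge\kappa_0$,*
$$r_*\ge(1-\varepsilon)\,\tau\,\nu(A)\sqrt{\frac{\log\kappa}{\kappa}}.\tag{2.7}$$

(3) *If $V=I_m$, then $c\sqrt{\gamma\log(e\gamma)}\le r_*\le C\gamma$ for every $K$.*

**Remark 2.2.** Random integration is thus rate optimal whenever the largest null eigenvalue at the best weight is comparable to the Welch–Satterthwaite scale. The case $\kappa_*=1$ is the case of equal nonzero eigenvalues, in which that approximation is exact.

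**Remark 2.3.** Hotelling's weight $V^{-1}$ and a two-point bound give only $r_{\rm RI}/r_*\le C\sqrt m$. Without convexity this is nearly attained: for $V=I_m$ and signals with one nonzero entry, the ratio has order $\sqrt m/\log m$. Convexity halves the exponent.

Signals of one sign show that Theorem 3 cannot be improved. Let
$$V_p=(I_p+p^{-1/2}J)^{-1}=I_p-\frac{J}{p+\sqrt p}.\tag{2.8}$$
This is a compound symmetric matrix with a small negative correlation.

**Theorem 4.** *Let $p\to\infty$.*

(1) *Let $q=1$ and $K=K_+$. At $V=V_p$,*
$$W_*\propto I_p+(1+2p^{-1/2})J,\qquad\kappa_*=\frac{1+\sqrt p}{2},\qquad\gamma\sim\sqrt{\frac p2},\qquad r_*\sim\tau p^{1/4}\sqrt{\frac{\log p}{2}}.$$
*Hence the constant $\tau$ in (2.7) is sharp, and*
$$\sup_V\frac{\gamma}{r_*}\sim\frac{p^{1/4}}{\tau\sqrt{\log p}}.\tag{2.9}$$

(2) *For $K=K_+$ and any fixed $\tilde G,n_1,\dots,n_k$,*
$$\sup_{\Sigma_1,\dots,\Sigma_k}\frac{r_{\rm RI}}{r_*}\asymp\frac{p^{1/4}}{\sqrt{\log p}},\tag{2.10}$$
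*with constants depending only on $\alpha$, $\pi$, $q$ and the condition number of $S$.*

(3) *For $V=I_p$ and $K=V_p^{-1/2}[0,\infty)^p$, we have $\gamma\asymp\sqrt p$ and $r_*\asymp\sqrt{\gamma\log\gamma}$.*

**Remark 2.4.** At $V_p$, the minimax constant is attained by combining $|\mathbf 1^TX|$ with $\max_i|X_i|$. The sum confines undetected signals of one sign to an $\ell_1$-ball, on which the maximum outperforms every quadratic form. The amplitude $\sqrt{(\log p)/2}$ is the known detection boundary for $p^{1/4}$ nonzero means (Ingster and Suslina, 2003; Donoho and Jin, 2004).

### 2.3 Power of the restricted weights

We now consider the two restrictions in (2.2) separately. For $q=1$, let $r_{\rm ind}$ be the infimum of $r(B+aa^T)$ over diagonal $B\succeq0$ and $a\in\mathbb R^p$. For general $q$, let $r_{\rm com}$ be the infimum of $r(S^{-1}\otimes W_p)$ over all $W_p\succeq0$.

**Theorem 5.** *Let $K=K_+$.*

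(1) *If $q=1$ and $p\ge2$, then*
$$cp\le\sup_V\frac{r_{\rm ind}}{r_{\rm RI}}\le\sup_V\frac{r_{\rm ind}}{r_*}\le Cp.$$
*If $a=0$ is also imposed, both suprema are infinite.*

(2) *If $q\ge2$ and $p\ge3$, then for every $\tilde G,n_1,\dots,n_k$,*
$$\sup_{\Sigma_1,\dots,\Sigma_k}\frac{r_{\rm com}}{r_{\rm RI}}=\infty.$$
*If $\Sigma_1=\dots=\Sigma_k$, however, then $r_{\rm com}\le C\sqrt q\,\{\lambda_{\max}(S)/\lambda_{\min}(S)\}\,r_{\rm RI}$.*

**Remark 2.5.** A nonzero mean $a$ reduces the worst-case loss from infinity to order $p$. Dependent components reduce it further to order $p^{1/4}/\sqrt{\log p}$. The unbounded cost of a common direction requires unequal covariance matrices.

## 3 Examples

The comparisons below are analytic. We have not run simulations.

### 3.1 Weakly dense signals in the GLHT problem

Let $q=1$, $V=I_p$ and $K=K_s$. For $t\ge0$,
$$\gamma(I_p+tJ)=\frac{\{p-1+(1+tp)^2\}^{1/2}}{1+ts}.\tag{3.1}$$
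By uniqueness, $W_*$ is invariant under the orthogonal maps that fix $\mathbf 1$. So it has an eigenvalue $y$ along $\mathbf 1$ and a single eigenvalue $x$ on $\mathbf 1^\perp$. The denominator of $\gamma(W_*)$ is at most $x(1-s/p)+ys/p$, with equality if $y\ge x$. The Cauchy–Schwarz inequality now gives
$$W_*\propto I_p+\frac{s-1}{p-s}J,\qquad\gamma^{-2}=\frac{s^2}{p^2}+\frac{(1-s/p)^2}{p-1}.$$

In Scenario 1 of the GLHT simulation of Cao et al. (2024), $q=1$ and the eigenvalues of $nV$ are bounded above and below, where $n=\sum_i n_i$. The signal has $s=p^{1-\rho}$ equal nonzero entries. Their weight lies between $2(I_p+p^{-3/4}J)$ and $8(I_p+p^{-3/4}J)$ in the semidefinite order. Theorems 1 and 2 and (3.1) therefore give Table 1.

**Table 1.** Order of $n$ times the squared detection radius on $K_s$, with $s=p^{1-\rho}$.

| Test | $\rho=0.1$ | $\rho=0.2$ | $\rho=0.3$ | $\rho=0.4$ |
|---|---|---|---|---|
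| Unweighted | $p^{0.5}$ | $p^{0.5}$ | $p^{0.5}$ | $p^{0.5}$ |
| Weight of Cao et al. | $p^{0.35}$ | $p^{0.45}$ | $p^{0.5}$ | $p^{0.5}$ |
| Best weight, and best test | $p^{0.1}$ | $p^{0.2}$ | $p^{0.3}$ | $p^{0.4}$ |

The second row agrees with their finding of a clear advantage at $\rho=0.1$ and $0.2$. The third shows that a larger rank-one term improves the order in all four settings.

### 3.2 The orthant and the monotone cone

Theorem 3 also holds when the alternative is $K$ alone. One omits the symmetrization in Lemma 1 below, takes $\Psi(t)=\Phi(t-z_\alpha)$, and redefines $\tau$ accordingly.

Let $V=I_m$. For the orthant, $A=I_m$ has $\kappa(A)=1$ and gives $r_*\ge c\sqrt m$.

For the cone $\theta_1\le\dots\le\theta_m$, let $v_j$ be the normalized indicator of the last $2^j$ coordinates, for $0\le j<N=\lfloor\log_2m\rfloor+1$. The Gram matrix $(2^{-|i-j|/2})$ has eigenvalues below 6. Hence $A=\sum_jv_jv_j^T$ has $\kappa(A)\le6$ and $\nu(A)\ge\sqrt{N/6}$, so $r_*\ge c\sqrt{\log(em)}$.

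These two rates are due to Wei et al. (2019), who needed arguments beyond their general bound. Both follow from (2.5).

## 4 Concluding remarks

With a suitable weight, random integration is minimax rate optimal against $K_s$ under arbitrary heteroscedasticity. If only the signs of the signal are known, every weight can lose a polynomial factor, whose worst-case order is (2.10).

Two limitations remain. First, $W_*$ depends on $V$. The negative results hold even when $V$ is known, but using the positive results with unknown $V$ requires estimating a weight, which we have not studied. Second, the exact constant in (2.9) concerns the signal-to-noise criterion $\gamma$. For $r_{\rm RI}/r_*$ we have determined only the order.

## Appendix

Call a weight *feasible* if $\theta^TW\theta\ge\|\theta\|^2$ on $K$, or equivalently if $x^T\Omega(W)x\ge x^TVx$ on $\tilde K$. A feasible weight satisfies $\gamma(W)\le\|\Omega(W)\|_F$. Every weight with $\gamma(W)<\infty$ has a feasible multiple for which equality holds.

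**Proof of Theorem 1**

(1) The case $W=0$ is trivial, so scale $\Omega=\Omega(W)$ to have $\|\Omega\|_F=1$. Put $x=V^{-1/2}\theta$ and $\vartheta=\theta^TW\theta$. Then
$$T(W)=T_0+2x^T\Omega Z+\vartheta,\qquad T_0=Z^T\Omega Z,$$
where $Z$ is independent of the residuals. The two random terms are uncorrelated. The first has variance 2 and the second has variance at most $4\vartheta$.

By Chebyshev's inequality, the threshold $\operatorname{tr}\Omega+\sqrt{2/\alpha}$ has level $\alpha$. For $\vartheta>\sqrt{2/\alpha}$, its type II error is at most $(2+4\vartheta)/(\vartheta-\sqrt{2/\alpha})^2$. Since $\vartheta\ge\|\theta\|^2/\gamma(W)$, the upper bound follows.

For the lower bound we use the inequality of Carbery and Wright (2001). It states that a nonzero polynomial $f$ of degree at most two satisfies
$$\Pr\big[|f(Z)|\le\epsilon\{Ef^2(Z)\}^{1/2}\big]\le C_0\sqrt\epsilon$$
with an absolute constant $C_0$. We have $E(T_0-t)^2\ge2$ for every $t$. Conditioning on $\hat c$ and applying Markov's inequality to $|T(W)-T_0|$ gives
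$$\Pr\{T(W)>\hat c\}\le\alpha+C_0\sqrt\epsilon+(\vartheta+2\sqrt\vartheta)/\epsilon.$$
Choose $\epsilon$, and then $c$, so that this is below $\pi$ for $\vartheta\le c$. Along a minimizing direction in the definition of $\gamma(W)$, we have $\vartheta=\|\theta\|^2/\gamma(W)$. Hence $r(W)\ge c\gamma(W)$.

(2) The set $\mathcal C$ is a closed convex cone, because it is generated by the convex hull of a compact set of matrices with trace one. The projection satisfies
$$x^T(V-\Omega_*)x\le0\quad(x\in\tilde K),\qquad\operatorname{tr}\{(V-\Omega_*)\Omega_*\}=0.$$
Thus $W_*$ is a feasible weight, $\Omega_*\ne0$, and $\gamma(W_*)\le\|\Omega_*\|_F=\nu(\Omega_*)$. For every feasible $W$ and every $A\in\mathcal C$,
$$\operatorname{tr}(VA)\le\operatorname{tr}\{\Omega(W)A\}\le\|\Omega(W)\|_F\|A\|_F.$$
This proves (2.3). Taking $A=\Omega_*$, the equality case of Cauchy–Schwarz shows that $W_*$ is the only feasible weight with $\|\Omega(W)\|_F\le\gamma$. ∎

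The lower bounds use three lemmas.

**Lemma 1.** *Suppose a test detects at $r$. Then there is a measurable $\phi:\mathbb R^m\to[0,1]$ such that $F(x)=E\phi(Z+x)$ satisfies*
$$F(x)\le\Psi(\|x\|)\ \text{ for all }x,\qquad F(x)\ge\pi\ \text{ if }x\in\tilde K\text{ and }x^TVx\ge r.\tag{A.1}$$
*In particular,*
$$r\ge\tau^2v^TVv\quad\text{for every unit vector }v\in\tilde K.\tag{A.2}$$

*Proof.* Restrict attention to the means $\mu=\operatorname{Cov}(\hat\mu)(\tilde G^T\otimes I_p)V^{-1}\theta$, whose contrast is $\theta$. Their log likelihood ratio against $\mu=0$ is $\theta^TV^{-1}X-\theta^TV^{-1}\theta/2$. So $V^{-1/2}X\sim N(V^{-1/2}\theta,I_m)$ is sufficient in this submodel.

Take the conditional expectation of the test given this statistic, and let $\phi$ be the average of that function and its reflection. Then $F$ is even, $F(0)\le\alpha$, and the second inequality of (A.1) holds.

The value $F(x)$ is the power against the equal mixture of $N(x,I_m)$ and $N(-x,I_m)$. The likelihood ratio of this mixture at $z$ increases with $|x^Tz|$, so the Neyman–Pearson lemma gives the first inequality. Applying both inequalities to $x=(r/v^TVv)^{1/2}v$ gives (A.2). ∎

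In the next two lemmas, the $N_j$ are finitely many independent Poisson variables with means $\ell_j>0$. Lemma 2 uses a Lindeberg-type interpolation. Lemma 3 is a concentration function bound of Kolmogorov–Rogozin type, proved by the method of Esseen (1968).

**Lemma 2.** *Let $F$ be as in Lemma 1, and let $\xi=\sum_jN_jx_j$ with $x_j\in\mathbb R^m$. Then*
$$|EF(\xi)-F(E\xi)|\le\frac12\Big\{\sum_{i,j}\ell_i\ell_j\big(e^{x_i^Tx_j}-1-x_i^Tx_j\big)\Big\}^{1/2}.$$

*Proof.* For $u\in[0,1]$, define $\xi_u$ in the same way with means $u\ell_j$, and put $Y_u=\xi_u-uE\xi$. The function $F$ is smooth with bounded derivatives, so
$$\frac{d}{du}EF(Y_u)=E\sum_j\ell_j\{F(Y_u+x_j)-F(Y_u)-x_j^T\nabla F(Y_u)\}.$$
Given $Y_u=y$, a Gaussian change of measure shows that the sum equals $E\{\phi(Z+y)D(Z)\}$, where
$$D(z)=\sum_j\ell_j\big(e^{x_j^Tz-\|x_j\|^2/2}-1-x_j^Tz\big).$$
Direct integration shows that $ED(Z)=0$ and that $ED^2(Z)$ is the double sum in the statement. Since $|\phi-1/2|\le1/2$, the derivative is at most $\{ED^2(Z)\}^{1/2}/2$ in absolute value. This bound is uniform in $y$, so it also holds for the derivative of $EF(Y_u+E\xi)$. That function equals $F(E\xi)$ at $u=0$ and $EF(\xi)$ at $u=1$. ∎

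**Lemma 3.** *There is a universal function $h$ with $h(u)\downarrow0$ as $u\to\infty$ and the following property. If $0<\|f_j\|^2\le r$ for all $j$ and $R=\sum_j\ell_j\|f_j\|^2$, then*
$$\Pr\Big(\big\|\textstyle\sum_jN_jf_j\big\|^2\le r\Big)\le h(R/r).$$

*Proof.* Put $Y=\sum_jN_jf_j$, $u=R/r$ and $\sigma_j=\|f_j\|/\sqrt r$. With $Z$ independent of $Y$,
$$e^{-1/2}\Pr(\|Y\|^2\le r)\le Ee^{-\|Y\|^2/(2r)}=Ee^{\mathrm iZ^TY/\sqrt r}\le E\exp\Big[-\sum_j\ell_j\{1-\cos(Z^Tf_j/\sqrt r)\}\Big].$$
The numbers $\ell_j\sigma_j^2/u$ sum to one. By convexity of the exponential, the last expression is at most
$$\sup_{0<\sigma\le1}E\exp\{-u(1-\cos\sigma Z_1)/\sigma^2\}.$$
The expectation extends continuously to $\sigma\in[0,1]$, and for each such $\sigma$ it decreases to zero as $u\to\infty$. By Dini's theorem, so does the supremum. ∎

**Proof of Theorem 2**

We use the S-lemma (see Pólik and Terlaky, 2007). Let $P_0,P_1$ be symmetric, with $\theta^TP_1\theta>0$ for some $\theta$. If $\theta^TP_0\theta\ge0$ whenever $\theta^TP_1\theta\ge0$, then $P_0\succeq\eta P_1$ for some $\eta\ge0$.

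Taking $P_0=W_*-I_m$ and $P_1=J/s-I_m$ gives
$$W_*\succeq W_\eta:=(1-\eta)I_m+\eta J/s.$$
Let $\Omega'$ be the positive part of $V^{1/2}W_\eta V^{1/2}$. It corresponds to a weight that dominates $W_\eta$ and is therefore feasible. By monotonicity of eigenvalues, $\|\Omega'\|_F\le\|\Omega_*\|_F$. Uniqueness gives $\Omega_*=\Omega'$.

If $\eta\le1$, then $W_*=W_\eta$. If $\eta>1$, then $W_\eta$ has only one positive eigenvalue, so $W_*$ has rank one. This proves the stated form.

By Theorem 1, it remains to show that $r\ge c\gamma$ whenever some test detects at $r$. The matrix $\Theta=V^{1/2}\Omega_*V^{1/2}/\gamma$ is a sum of terms $\theta\theta^T$ with $\theta\in K_s$. Therefore
$$\operatorname{tr}\Theta=\gamma,\qquad\mathbf 1^T\Theta\mathbf 1\ge s\gamma,\qquad\|V^{-1/2}\Theta V^{-1/2}\|_F=1.$$
Put $b=\Theta\mathbf 1/(\mathbf 1^T\Theta\mathbf 1)^{1/2}$ and $\Theta'=\Theta-bb^T$. Then $\Theta'\succeq0$ and $\Theta'\mathbf 1=0$, and
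$$\mathbf 1^Tb\ge\sqrt{s\gamma},\qquad\|b\|^2\le\gamma,\qquad\|V^{-1/2}b\|\le1.$$
In particular $b\in K_s$. If $\|b\|^2\ge\gamma/16$, then (A.2) gives $r\ge\tau^2\gamma/16$.

Otherwise we use a shifted version of Ingster's random sign prior. Write $\Theta'=\sum_jf_jf_j^T$ with orthogonal $f_j$, and let $\zeta=\sum_j\epsilon_jf_j$ with independent uniform signs $\epsilon_j$. Then $\mathbf 1^T\zeta=0$ and $15\gamma/16\le\|\zeta\|^2\le\gamma$. For $0<t<1$, the vector $\theta=t(b+3\zeta/4)$ satisfies
$$t^2\gamma/5\le\|\theta\|^2\le t^2\gamma,\qquad\mathbf 1^T\theta\ge t\sqrt{s\gamma}.$$
Hence $\theta\in K_s$.

The matrix $\Gamma=(9/16)(f_i^TV^{-1}f_j)_{i,j}$ has $\|\Gamma\|_F\le1$. The chi-square divergence of the law of $Z+V^{-1/2}\theta$ from that of $Z+tV^{-1/2}b$ is $E\exp(t^2\epsilon^T\Gamma\epsilon')-1$, where $\epsilon'$ is an independent copy of $\epsilon$. Since $\cosh x\le e^{x^2/2}$, replacing $\epsilon$ and then $\epsilon'$ by standard normal vectors can only increase the expectation. Thus
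$$E\exp(t^2\epsilon^T\Gamma\epsilon')\le\det(I-t^4\Gamma^2)^{-1/2}\le(1-t^4)^{-1/2}.$$
By (A.1),
$$EF(V^{-1/2}\theta)\le\Psi(t)+\tfrac12\{(1-t^4)^{-1/2}-1\}^{1/2}.$$
This is below $\pi$ for a small $t$ depending only on $(\alpha,\pi)$. The second part of (A.1) then forces $r>t^2\gamma/5$. ∎

**Proof of Theorem 3**

Suppose a test detects at $r$. Scale $A$ so that $\|A\|_F=1$, and write
$$A=\sum_jw_jv_jv_j^T,\qquad w_j>0,\quad v_j\in\tilde K,\quad\|v_j\|=1.$$
Put $Q_j=v_j^TVv_j$ and $\nu=\nu(A)=\sum_jw_jQ_j$. For a nonempty set $\mathcal I$ of indices, let $A_{\mathcal I}$ and $\nu_{\mathcal I}$ be the corresponding partial sums, and let $\kappa_{\mathcal I}=\operatorname{tr}(A_{\mathcal I})\lambda_{\max}(A_{\mathcal I})$. Since $0\preceq A_{\mathcal I}\preceq A$,
$$\sum_{i,j\in\mathcal I}w_iw_j(v_i^Tv_j)^2=\|A_{\mathcal I}\|_F^2\le1,\qquad\kappa_{\mathcal I}\le\min\Big(\kappa,\sum_{j\in\mathcal I}w_j\Big).\tag{A.3}$$

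For $t,L>0$, take independent Poisson variables $N_j$ with means $tw_j$, and set
$$\xi=\sqrt L\sum_{j\in\mathcal I}N_jv_j.$$
Because $\tilde K$ is a convex cone, $\xi\in\tilde K$. For any unit vector $u$, Cauchy–Schwarz gives
$$\Big(\sum_{j\in\mathcal I}w_ju^Tv_j\Big)^2\le\operatorname{tr}(A_{\mathcal I})\,u^TA_{\mathcal I}u.$$
Hence $\|E\xi\|\le t\sqrt{L\kappa_{\mathcal I}}$. Also, $e^{Lz}-1-Lz\le e^Lz^2$ for $|z|\le1$. Lemmas 1 and 2 and (A.3) now yield
$$\pi\Pr(\xi^TV\xi\ge r)\le EF(\xi)\le\Psi\big(t\sqrt{L\kappa_{\mathcal I}}\big)+\tfrac12te^{L/2}.\tag{A.4}$$
In the notation of Lemma 3, $\xi^TV\xi=\|\sum_{j\in\mathcal I}N_jf_j\|^2$, with
$$f_j=\sqrt L\,V^{1/2}v_j\in K,\qquad\|f_j\|^2=LQ_j,\qquad R=tL\nu_{\mathcal I}.$$

*Step 1: a bound without the logarithm.* Let $\kappa'\ge\max(1,\kappa_{\mathcal I})$. Take $L=\tau^2$ and $t=c_0/\sqrt{\kappa'}$, where $c_0>0$ satisfies
$$\Psi(c_0\tau)+c_0e^{\tau^2/2}/2\le(\alpha+\pi)/2.$$
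By (A.4), $\Pr(\xi^TV\xi<r)\ge(\pi-\alpha)/(2\pi)$. By (A.2), $\|f_j\|^2\le r$ for all $j$. Lemma 3 therefore bounds $R/r$ by a constant. That is,
$$r\ge c_1\nu_{\mathcal I}/\sqrt{\kappa'},\tag{A.5}$$
with $c_1=c_1(\alpha,\pi)>0$. Using all indices gives $r\ge c_1\nu/\sqrt\kappa$, which proves (2.5) for $\kappa$ in any bounded range.

From now on, fix $\varepsilon\in(0,1)$. The phrase "for large $\kappa$" refers to a threshold depending only on $(\varepsilon,\alpha,\pi)$.

*Step 2: terms with large $Q_j$.* Let $\mathcal I=\{j:Q_j\le\nu\kappa^{-3/4}\}$. Then $\sum_{j\notin\mathcal I}w_j\le\kappa^{3/4}$. Suppose $\nu_{\mathcal I}\le(1-\varepsilon)\nu$. By (A.3), we may apply (A.5) to the complement of $\mathcal I$ with $\kappa'=\kappa^{3/4}$. For large $\kappa$ this gives
$$r\ge c_1\varepsilon\nu\kappa^{-3/8}\ge\tau\nu\sqrt{(\log\kappa)/\kappa},$$
which suffices for both (2.5) and (2.7). We may therefore assume that $\nu_{\mathcal I}>(1-\varepsilon)\nu$.

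*Step 3: the remaining terms.* Use this $\mathcal I$ with
$$L=\log\kappa,\qquad t=\frac{(1-\varepsilon)\tau}{\sqrt{\kappa\log\kappa}}.$$
The right side of (A.4) is at most $\Psi\{(1-\varepsilon)\tau\}+\tau/(2\sqrt{\log\kappa})$. So for large $\kappa$,
$$\Pr(\xi^TV\xi<r)\ge\eta_\varepsilon:=\frac{\pi-\Psi\{(1-\varepsilon)\tau\}}{2\pi}>0.\tag{A.6}$$
Moreover,
$$R\ge(1-\varepsilon)^2\tau\nu\sqrt{\frac{\log\kappa}{\kappa}},\qquad b:=\max_{j\in\mathcal I}\|f_j\|^2\le\nu\kappa^{-3/4}\log\kappa.$$
Thus $b/R\to0$ uniformly as $\kappa\to\infty$. By Step 1, also $b\le r$ for large $\kappa$. With $\varepsilon=1/2$, Lemma 3 and (A.6) give $r\ge cR$. This proves (2.5).

Under C3, all $f_i^Tf_j$ are nonnegative, and so
$$\xi^TV\xi\ge U:=\sum_{j\in\mathcal I}N_j\|f_j\|^2.$$
Here $EU=R$ and $\operatorname{Var}(U)\le bR$. For large $\kappa$, Chebyshev's inequality gives
$$\Pr\{U<(1-\varepsilon)R\}\le b/(\varepsilon^2R)<\eta_\varepsilon.$$
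Comparison with (A.6) shows that $r>(1-\varepsilon)R$. Replacing $\varepsilon$ by $\varepsilon/3$ proves (2.7).

For (2.6), take $A=\Omega_*$ and use Theorem 1, first with $\kappa=\kappa_*$ and then with $\kappa=(1+\sqrt m)/2$.

Finally, if $V=I_m$, then (2.3) gives $\operatorname{tr}\Omega_*=\operatorname{tr}(\Omega_*^2)$. Hence $\kappa_*=\lambda_{\max}(\Omega_*)\le\gamma$. Taking $\kappa=\gamma$ in (2.5) gives the lower bound in part (3). The upper bound follows from Theorem 1. ∎

**Proof of Theorem 4**

(1) The matrix $V_p^{-1}$ has the eigenvalue $1+\sqrt p$ once and the eigenvalue 1 otherwise. Therefore
$$\|V_p^{-1}\|_F^2=2p+2\sqrt p,\qquad\kappa(V_p^{-1})=(1+\sqrt p)/2.$$
It belongs to $\mathcal C$, since $V_p^{-1}=\sum_i(V_p^{-1/2}e_i)(V_p^{-1/2}e_i)^T$. By (2.3), $\gamma\ge p/\sqrt{2p+2\sqrt p}$.

The weight $W=V_p^{-2}=I_p+(1+2p^{-1/2})J$ has $\Omega(W)=V_p^{-1}$ and satisfies $\theta^TW\theta\ge(2+2p^{-1/2})\|\theta\|^2$ on $K_+$. So it attains this lower bound. This gives $W_*$, $\kappa_*$ and $\gamma$.

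Now apply (2.7) with $A=\Omega_*$ and $\kappa=(1+\sqrt p)/2$. By (2.4), this gives the upper bound in (2.9), uniformly in $V$. At $V_p$ it gives the required lower bound on $r_*$. It remains to construct a test at $V_p$.

Put $u=\sqrt{(\log p)/2}$ and $\alpha_p=\alpha-(\log p)^{-1/2}$. For large $p$, reject when
$$|\mathbf 1^TX|>z_{\alpha_p/2}(\mathbf 1^TV_p\mathbf 1)^{1/2}\qquad\text{or}\qquad\max_i|X_i|>2u.\tag{A.7}$$
The coordinates have variance at most one. So under $H_0$ the second event has probability at most $2p\{1-\Phi(2u)\}\le(\log p)^{-1/2}$, and the level is at most $\alpha$. We also have $\mathbf 1^TV_p\mathbf 1\le\sqrt p$. Moreover, $X$ has the law of $\theta+Z-c_p\bar Z\mathbf 1$, where $c_p=1-(1+\sqrt p)^{-1/2}$ and $\bar Z=p^{-1}\sum_iZ_i\to0$ in probability.

Fix $\varepsilon\in(0,1]$. By symmetry it suffices to consider $\theta\in K_+$. Suppose $\|\theta\|^2\ge(1+\varepsilon)^3\tau p^{1/4}u$. There are three cases, and each estimate is uniform in $\theta$.

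(a) If $\mathbf 1^T\theta\ge(1+\varepsilon)\tau p^{1/4}$, the first event in (A.7) has probability at least $\Psi\{(1+\varepsilon)\tau\}-o(1)$. This exceeds $\pi$ for large $p$.

(b) If $\max_i\theta_i\ge3u$, the second event has probability tending to one.

(c) Otherwise, the coordinates not exceeding $(1+\varepsilon)u$ contribute at most $(1+\varepsilon)^2\tau p^{1/4}u$ to $\|\theta\|^2$. Each other coordinate contributes at most $9u^2$. So at least $N=\varepsilon\tau p^{1/4}/(9u)$ coordinates exceed $(1+\varepsilon)u$. The probability that $Z_i\le(1-\varepsilon/2)u$ at all of them is at most
$$\exp\big[-Np^{-(1-\varepsilon/2)^2/4+o(1)}\big]\to0.$$
Hence $\max_iX_i\ge(2+\varepsilon/2)u-|\bar Z|>2u$ with probability tending to one.

Thus $r_*\le\{1+o(1)\}\tau p^{1/4}u$, which proves part (1).

(2) The upper bound is (2.6). For the lower bound take every $\Sigma_i=V_p$, so that $V=S\otimes V_p$. As above $V^{-1}\in\mathcal C$, and so
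$$\gamma\ge\frac{qp}{\|S^{-1}\|_F\sqrt{2p+2\sqrt p}}\ge\tfrac12\lambda_{\min}(S)\sqrt{qp}.$$
The $j$th block of $X$ has covariance $S_{jj}V_p$. Divide it by $\sqrt{S_{jj}}$, apply (A.7) at level $\alpha/q$, and reject if any block rejects. Some block of $\theta$ has squared norm at least $\|\theta\|^2/q$. Hence $r_*\le C'\lambda_{\max}(S)p^{1/4}\sqrt{\log p}$ for large $p$, with $C'=C'(\alpha,\pi,q)$. Theorem 1 now gives (2.10).

(3) Here $V_p^{-1}\in\mathcal C$, so
$$\sqrt{p/2}\le\operatorname{tr}(V_p^{-1})/\|V_p^{-1}\|_F\le\gamma\le\gamma(I_p)=\sqrt p.$$
A signal $x=V_p^{-1/2}\theta$ with $\theta\in[0,\infty)^p$ has $\|x\|^2=\|\theta\|^2+p^{-1/2}(\mathbf 1^T\theta)^2$. If $\|x\|^2\ge8\tau p^{1/4}u+4\tau^2$, then $\|\theta\|^2\ge8\tau p^{1/4}u$ or $\mathbf 1^T\theta\ge2\tau p^{1/4}$. In either case, the analysis above with $\varepsilon=1$ shows that (A.7), applied to $V_p^{1/2}X$, has power at least $\pi$ for large $p$. So $r_*\le Cp^{1/4}\sqrt{\log p}$. Theorem 3(3) gives the matching lower bound. ∎

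**Proof of Theorem 5**

By Theorem 1, we may replace each $r(W)$ by $\gamma(W)$. Since $\|\Omega(W)\|_F=\|W^{1/2}VW^{1/2}\|_F$, this norm is monotone in $V$. In particular,
$$V\succeq yy^T\quad\Longrightarrow\quad\|\Omega(W)\|_F\ge y^TWy.\tag{A.8}$$

(1) Let $\theta_0$ minimize $\theta^TV^{-1}\theta$ over $\{\theta\in K_+:\mathbf 1^T\theta=1\}$, with minimum $\sigma$. The first-order conditions show that every entry of $a=V^{-1}\theta_0/\sigma$ is at least one. Hence $aa^T$ is feasible, and $\gamma(aa^T)\le a^TVa=1/\sigma$. By (A.2),
$$r_*\ge\tau^2\|\theta_0\|^2/\sigma\ge\tau^2/(p\sigma).$$
This proves the upper bound.

For the lower bound, let $p_1=\lfloor p/2\rfloor$ and $p_2=p-p_1$. Let $u$ have $p_1$ entries equal to $p_2$ and $p_2$ entries equal to $-p_1$, so that $\mathbf 1^Tu=0$. Take
$$V=I_p+J+\lambda uu^T,\qquad\lambda\ge p^2.$$
Let $P$ be the orthogonal projection onto the span of $\mathbf 1$ and $u$. It averages within the two sets of coordinates. Since $p_1\ge p/3$, we have $\|P\theta\|^2\le3(\mathbf 1^T\theta)^2/p$ on $K_+$. So $I_p-P+3J/p$ is feasible, and
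$$\gamma\le\{p-2+9(p+1)^2\}^{1/2}\le5p.$$

Now let $W=B+aa^T$ be feasible. If $\operatorname{tr}B\ge1/2$, then (A.8) gives $\|\Omega(W)\|_F\ge\lambda u^TBu\ge\lambda/2\ge p^2/2$.

If $\operatorname{tr}B<1/2$, then $(a^T\theta)^2\ge\|\theta\|^2/2$ on $K_+$. The entries of $a$ must then have a common sign and absolute value at least $2^{-1/2}$. By (A.8), $\|\Omega(W)\|_F\ge(a^T\mathbf 1)^2\ge p^2/2$.

In both cases $\|\Omega(W)\|_F/\gamma\ge p/10$. If $a=0$, only the first case can occur, and the ratio tends to infinity with $\lambda$.

(2) Relabel the groups so that $g_1$ and $g_2$ are linearly independent. Put $u_1=e_1+e_2-e_3$ and $u_2=e_1-e_2+e_3$. Take $\Sigma_i=I_p+\lambda u_iu_i^T$ for $i=1,2$, and $\Sigma_i=I_p$ otherwise.

Suppose $t_1g_1\otimes u_1+t_2g_2\otimes u_2\in K_+$. The second and third coordinates of each block force $t_1g_1=t_2g_2$, so $t_1=t_2=0$. Let $W$ be the orthogonal projection onto the orthogonal complement of $g_1\otimes u_1$ and $g_2\otimes u_2$. Then $\theta^TW\theta>0$ on $K_+\setminus\{0\}$, and $WVW$ does not depend on $\lambda$. Hence $\gamma$ stays bounded as $\lambda\to\infty$.

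If $S^{-1}\otimes W_p$ is feasible, then $e_1^TW_pe_1\ge1/(S^{-1})_{11}$. Since $e_1=(u_1+u_2)/2$, convexity gives $\max_iu_i^TW_pu_i\ge1/(S^{-1})_{11}$. By (A.8),
$$\|\Omega(S^{-1}\otimes W_p)\|_F\ge\frac{\lambda}{(S^{-1})_{11}}\min_{i=1,2}\frac{g_i^TS^{-1}g_i}{n_i}.$$
The right side tends to infinity with $\lambda$, which proves the first claim.

Finally, suppose $V=S\otimes\Sigma$. Let $W_1$ and $\gamma_1$ be the optimal weight and value for the covariance $\Sigma$ and the cone $[0,\infty)^p$. The weight $\lambda_{\max}(S)S^{-1}\otimes W_1$ is feasible, so
$$\gamma(S^{-1}\otimes W_1)\le\sqrt q\,\lambda_{\max}(S)\gamma_1.$$
The first diagonal block of any feasible $W$ is feasible for $[0,\infty)^p$. Since $V\succeq\lambda_{\min}(S)e_1e_1^T\otimes\Sigma$, monotonicity gives $\gamma\ge\lambda_{\min}(S)\gamma_1$. These two bounds prove the second claim. ∎

## References

Abdalla, P., Paouris, G. and Vershynin, R. (2026). On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

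Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statist. Sinica* 6, 311–329.

Cai, T. T. and Low, M. G. (2005). Nonquadratic estimators of a quadratic functional. *Ann. Statist.* 33, 2930–2956.

Cao, M., Zhang, H., Xu, K. and He, D. (2024). Linear hypothesis testing in high-dimensional heteroscedastics via random integration. arXiv:2409.12066.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 233–248.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* 38, 808–835.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32, 962–994.

Esseen, C. G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9, 290–308.

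Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Jiang, Y., Wang, X., Wen, C., Jiang, Y. and Zhang, H. (2024). Nonparametric two-sample tests of high dimensional mean vectors via random integration. *J. Amer. Statist. Assoc.* 119, 701–714.

Kudô, A. (1963). A multivariate analogue of the one-sided test. *Biometrika* 50, 403–418.

Li, J., Hong, S., Niu, Z. and Bai, Z. (2024). Test for high-dimensional linear hypothesis of mean vectors via random integration. arXiv:2403.07318.

Pólik, I. and Terlaky, T. (2007). A survey of the S-lemma. *SIAM Rev.* 49, 371–418.

Verdú, S. and Poor, H. V. (1984). On minimax robustness: a general approach and applications. *IEEE Trans. Inform. Theory* 30, 328–340.

Wang, P. (2026). Finite-sample calibration and power benchmarks in two-sample random-integration tests. arXiv:2611.00865.

Wei, Y., Wainwright, M. J. and Guntuboyina, A. (2019). The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. *Ann. Statist.* 47, 994–1024.

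Zhang, J.-T., Zhou, B. and Guo, J. (2022). Linear hypothesis testing in high-dimensional heteroscedastic one-way MANOVA: a normal reference $L^2$-norm based test. *J. Multivariate Anal.* 187, 104816.

Zheng, Z. and Wang, Y. (2027). Adaptive minimax detection of heterogeneous Gaussian blocks. arXiv:2612.47594.

Zhou, B., Guo, J. and Zhang, J.-T. (2017). High-dimensional general linear hypothesis testing under heteroscedasticity. *J. Statist. Plann. Inference* 188, 36–54.
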